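# The Relaxation Gap of Marginalized Kernels in Decentralized Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel method of Nguyen, Wainwright and Jordan designs a decentralized detector by minimizing a relaxed risk, in which the average over random sensor messages is moved inside the loss. We ask what a small relaxed risk guarantees about actual detectors. Fix $S\ge2$ sensors, $L\ge2$ message levels and a kernel. Suppose that a rule of norm at most $B$ has relaxed risk at most a fixed constant below half the risk of the zero function. We study the advantage of the best detector over random guessing as $B\to\infty$, in the worst case over distributions on finite alphabets.

For kernels that contain all interactions between adjacent sensors, such as the second-order count kernel, this advantage has order $1/\log B$ if $S(L-1)\le3$, order $B^{-1/2}$ for two ternary sensors, and order $1/B$ if $S(L-1)\ge5$. The last rate matches the trivial bound. In the one remaining case, four binary sensors, we only place it between $1/B$ and $B^{-1/2}$. For the linear and first-order count kernels the order is always $1/\log B$, and for two sensors we determine it for every kernel.

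## 1 Introduction

In decentralized detection, each of $S$ sensors observes one component of a vector $X$ and sends one of $L$ messages to a fusion center, which must guess a label $Y\in\{-1,+1\}$. The classical theory takes the distribution of $(X,Y)$ as known [14]. Nguyen, Wainwright and Jordan [11] showed how to learn the whole system from samples. They allow stochastic sensor rules $Q(Z|X)$ and choose the fusion function $\gamma$ from a reproducing kernel Hilbert space. Their central step replaces the risk $\mathbb E\phi(Y\gamma(Z))$, where $\phi$ is a convex loss, by the *relaxed risk*

$$\mathbb E\phi(Yf(X)),\qquad f(x)=\mathbb E[\gamma(Z)\mid X=x].$$

This step produces their marginalized kernel, which has since been used for sensor selection and online learning [16, 7].

By Jensen's inequality, the relaxed risk is the smaller of the two. Proposition 7 and Theorem 8 of [11] accordingly place the optimal risk between the relaxed optimum over stochastic rules and the optimum over deterministic rules. They do not estimate the distance between these endpoints. There is reason to expect it to be large: $f(x)$ depends on $S(L-1)$ real message probabilities, and a fusion function of norm $B$ can read them to precision about $1/B$. An actual fusion center sees only the messages.

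In this paper we measure the resulting gap. The *edge* of a detector is one minus twice its error probability. Let $\Delta(B)$ be the worst-case edge of the best detector, among distributions for which a rule of norm at most $B$ has relaxed risk at most a fixed $\rho\in(0,\phi(0)/2)$. A one-line argument shows that $\Delta(B)$ has order at least $1/B$. For fixed $S$ and $L$, and any fixed kernel containing all interactions between adjacent sensors, we obtain the following orders of magnitude.

| | $S=2$ | $S=3$ | $S=4$ | $S\ge5$ |
|---|---|---|---|---|
| $L=2$ | $1/\log B$ | $1/\log B$ | between $1/B$ and $B^{-1/2}$ | $1/B$ |
| $L=3$ | $B^{-1/2}$ | $1/B$ | $1/B$ | $1/B$ |
| $L\ge4$ | $1/B$ | $1/B$ | $1/B$ | $1/B$ |

Thus the trivial guarantee can be improved exponentially for three binary sensors, and by no more than a constant factor for five. The chain experiment of [11] uses five binary sensors and a kernel of this type. For that architecture, the relaxed hinge risk can be zero while every detector errs with probability $1/2-O(1/B)$. Our examples have dependent observations and alphabets that grow polynomially with $B$, so they do not conflict with the experimental findings of [11].

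We know of no earlier rates for this gap in the detection literature. The consistency theory of [12] concerns the unrelaxed risk. The closest results come from communication complexity, where the two-sensor edge appears, up to constants, as *discrepancy* [9]. The logarithmic rate for two sensors is essentially the known margin of threshold matrices [6]. Matrices of small sign-rank and small discrepancy were constructed in [3, 13], and with sign-rank three by Hatami, Hosseini and Lovett [8].

Ahmed, Cheung, Hatami and Sareen [1] bound the discrepancy of the halfplane problem $x_1y_1+y_2\ge x_2$ on $[m]\times[m^2]$ by $O(m^{-1/2}\log^{3/2}m)$. This problem has $B$ of order $m^2$, so their result gives $\Delta(B)=O(B^{-1/4}\log^{3/2}B)$ for two ternary sensors. Our polynomial two-sensor examples are also halfspace problems, with a scaling and weighting that attain the optimal exponents in $B$. The results for three and five sensors use the product structure across more than two parties.

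Section 2 defines the gap and shows by a simple example that it can defeat the rounding step of [11]. Section 3 states the main results and constructs detectors from relaxed solutions. Section 4 gives the matching distributions, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Problem formulation and a simple example

### 2.1 Formulation of the relaxation gap

Write $[n]=\{1,\dots,n\}$, and fix $S,L\ge2$. Let $P$ be the distribution of $(X,Y)$, where $X=(X^1,\dots,X^S)$ and each $X^t$ lies in a finite alphabet. A *detector* consists of $S$ quantizers with values in $[L]$ and an arbitrary fusion rule $[L]^S\to\{-1,+1\}$. Denoting its output by $\widehat Y$, set

$$A(P):=\max\mathbb E[Y\widehat Y]=1-2\min P(Y\ne\widehat Y),$$

where the optima are over detectors. Randomized detectors are mixtures of deterministic ones and do no better.

Let $K_z$ be a nonzero positive semidefinite kernel on $[L]^S$, with Hilbert space $\mathcal H$. Then $\|\gamma\|_\infty\le\kappa\|\gamma\|_{\mathcal H}$, where $\kappa^2=\max_zK_z(z,z)$. The class $\mathcal F_B$ analyzed in [11] consists of the functions

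$$f(x)=\sum_{z\in[L]^S}\gamma(z)\prod_{t=1}^SQ^t(z^t|x^t),\tag{1}$$

where $\|\gamma\|_{\mathcal H}\le B$ and the $Q^t$ are arbitrary conditional distributions.

Throughout, $\phi$ is convex and nonincreasing, with $\phi(0)>0$ and $\phi(u)\to0$ as $u\to\infty$. This covers the hinge, logistic and exponential losses. Fix $\rho\in(0,\phi(0)/2)$, and choose $\eta,\tau>0$ with

$$\phi(\eta)>2\rho,\qquad\phi(\tau)\le\rho.\tag{2}$$

For the hinge loss we take $\tau=1$.

**Definition 1.** *The guaranteed edge is*

$$\Delta(B):=\inf\big\{A(P):\ \mathbb E\phi(Yf(X))\le\rho\text{ for some }f\in\mathcal F_B\big\},$$

*where the infimum runs over all finite alphabets and all distributions $P$.*

The letters $c,C$ denote positive constants depending only on $S,L,K_z,\phi,\rho$. The notation $\asymp$ means equality up to such constants for all sufficiently large $B$.

**Lemma 2.** *For every kernel, $\Delta(B)\ge\eta/(\kappa B)$.*

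*Proof.* Jensen's inequality gives $\phi(\mathbb EYf(X))\le\rho<\phi(\eta)$, so $\mathbb EYf(X)\ge\eta$. Let the sensors use $Q$, and let the fusion center output a random sign with mean $\gamma(Z)/(\kappa B)$. The edge is $\mathbb EYf(X)/(\kappa B)$. □

### 2.2 A simple example based on the first-order count kernel

Call a function *additive* if it is a sum of real functions of single coordinates. The first-order count kernel $\sum_t\mathbb I[z^t=z'^t]$ has the additive functions as its Hilbert space.

The algorithm of [11] ends by letting each sensor send its most likely message. Even with the distribution known and the optimization solved globally, this can produce nearly the largest possible excess risk.

**Proposition 3.** *Take $S=L=2$, the first-order count kernel and the hinge loss. For every $\epsilon\in(0,1/2)$ and integer $q\ge2$, there is a distribution with the following properties.*

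*(a) Some detector has error probability $\epsilon$.*

*(b) If $B\ge Cq$ and $(Q,\gamma)$ minimizes the relaxed risk over $\mathcal F_B$, then the most-likely-message quantizers have error probability at least $1/2-1/q$ under every fusion rule.*

*Proof.* Let $U\in[q]$ and $Y$ be independent and uniform. Let $\sigma$ be a copy of $Y$, flipped independently with probability $\epsilon$. Sensor 1 observes $(U,\sigma)$, and sensor 2 observes $V=U-Y/2$. Sending $\sigma$ proves (a).

Choose $Q^1(1|u,\sigma)=u/(q+1)$, $Q^2(1|v)=v/(q+1)$ and $\gamma=2(q+1)(\mathbb I[z^1=1]-\mathbb I[z^2=1])$. Then $f(X)=Y$, so the minimum relaxed risk is zero for $B\ge Cq$.

Any minimizer has the form $g(u,\sigma)-h(v)$, where $g$ is affine in $Q^1(1|\cdot)$ and $h$ is affine in $Q^2(1|\cdot)$. Zero risk forces

$$h(u-\tfrac12)<g(u,\sigma)<h(u+\tfrac12)\qquad\text{for all }u,\sigma.$$

In particular, $g$ and $h$ are nonconstant, so the most likely messages are obtained by thresholding them. By the displayed inequalities, the first message depends on $\sigma$ for at most one value of $U$, and the second depends on $Y$ for at most one value of $U$. Given any other value of $U$, the messages are constant and $Y$ is uniform. The error probability is therefore at least $(1-2/q)/2$. □

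In this example a good detector exists and the method misses it. We now turn to the more basic question of whether a small relaxed risk implies that a good detector exists at all.

## 3 The size of the relaxation gap

### 3.1 Main results

Say that $K_z$ *contains adjacent interactions* if, for each $t<S$, the space $\mathcal H$ contains every function of $(z^t,z^{t+1})$. Examples are the second-order count kernel $\sum_{t,t'}\mathbb I[z^t=z'^t]\mathbb I[z^{t'}=z'^{t'}]$, its restriction to $|t-t'|=1$, and every strictly positive definite kernel.

**Theorem 4.** *For the linear kernel and the first-order count kernel, $\Delta(B)\asymp1/\log B$ for all $S,L\ge2$. For a kernel containing adjacent interactions,*

$$\Delta(B)\asymp\begin{cases}1/\log B&\text{if }S(L-1)\le3,\\ B^{-1/2}&\text{if }(S,L)=(2,3),\\ 1/B&\text{if }S(L-1)\ge5.\end{cases}$$

*In the remaining case $(S,L)=(4,2)$, such a kernel satisfies $c/B\le\Delta(B)\le CB^{-1/2}$ for large $B$.*

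When $S=2$, the elements of $\mathcal H$ are $L\times L$ matrices, and the rate is determined by their rank.

**Theorem 5.** *Let $S=2$ and let $K_z$ be any nonzero kernel. Let $r$ be the largest rank of a matrix in $\mathcal H$ that has entries of both signs, with $r=0$ if there is none. Then*

$$\Delta(B)\asymp\begin{cases}1&\text{if }r\le1,\\ 1/\log B&\text{if }r=2,\\ B^{-1/2}&\text{if }r=3,\\ 1/B&\text{if }r\ge4.\end{cases}$$

The distributions behind Theorem 4 also give the following.

**Corollary 6.** *Let $\phi$ be the hinge loss, let $K_z$ contain adjacent interactions, and let $S(L-1)\ge5$. For every large $B$ there is a distribution such that:*

*(a) some $f\in\mathcal F_B$ has $\phi(Yf(X))=0$ almost surely;*

*(b) $\mathbb E\phi(Y\gamma(Z))\ge1-C/B$ for every factorized $Q$ and every real function $\gamma$;*

*(c) for every $L'$, every detector with $L'$ levels per sensor has edge at most $C(L')^S/B$.*

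**Remarks:** By (a) and (b), the lower estimate in Theorem 8 of [11] is nonpositive at every sample size, while the quantity it estimates is within $C/B$ of the trivial value $1$.

By (c), a constant edge requires order $\log B$ bits per sensor. This many bits always suffice under the hypothesis of Definition 1. If the sensors send their probability vectors to precision $c/B$, the center can compute $f$ to within $\eta/2$. Its error probability is then at most $P(Yf(X)<\eta)\le\rho/\phi(\eta)<1/2$.

The proofs have three steps.

1. We compare the edge with the correlation between $Y$ and product functions (Section 3.2).
2. We bound $\Delta(B)$ from below by expanding the sign of $f$ in product functions (Sections 3.3 and 3.4).
3. We bound it from above by constructing distributions that correlate poorly with every product function (Section 4).

### 3.2 Product functions and separators

A *box* is a product of subsets of the sensor alphabets. An *elementary function* is a product $g(x)=\prod_tg_t(x^t)$ with complex factors satisfying $|g_t|\le1$. Define

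$$D(P):=\max_{g\text{ elementary}}|\mathbb E[Yg(X)]|,\qquad \|h\|:=\inf\Big\{\sum_j|c_j|:\ h=\sum_jc_jg^{(j)},\ g^{(j)}\text{ elementary}\Big\}.$$

The second quantity is the tensor algebra norm of Varopoulos [15]. It satisfies $\|hh'\|\le\|h\|\|h'\|$, and $\|e^{iu}\|\le1$ for additive $u$. The next two lemmas are a version of the standard duality between margin and discrepancy [9].

**Lemma 7.** $2^{-S}D(P)\le A(P)\le L^SD(P)$.

*Proof.* The output of a detector is a signed sum of at most $L^S$ indicators of boxes. This proves the upper bound.

For the lower bound, split each factor of an optimal elementary function into real and imaginary parts. One of the resulting $2^S$ real products has correlation at least $2^{-S}D(P)$ with $Y$ in absolute value. By multilinearity, its factors may be taken to have values $\pm1$. The sensors send these signs, and the center outputs their product or its negative. □

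A *separator* for a real function $f$ is a function $h$ with values in $[-1,1]$ that equals $\operatorname{sign}f$ wherever $|f|\ge1$. Let $N(f)$ be the least norm of a separator. These notions make sense on any box, and they have two immediate properties.

- If the domain is partitioned into boxes, then $N(f)$ is at most the sum of its values on the parts.
- Say that $f'$ *dominates* $f$ if $f'\operatorname{sign}f\ge1$ wherever $|f|\ge1$. In that case $N(f)\le N(f')$.

**Lemma 8.** *If $\mathbb E\phi(Yf(X))\le\rho$, then $A(P)\ge c/N(f/\eta)$.*

*Proof.* Markov's inequality gives $P(Yf(X)<\eta)\le\rho/\phi(\eta)$. Hence every separator $h$ for $f/\eta$ satisfies

$$\|h\|\,D(P)\ge\mathbb E[Yh(X)]\ge1-2\rho/\phi(\eta).$$

The right side is a positive constant by (2). Now apply Lemma 7. □

### 3.3 Rounding additive and low-rank rules

**Lemma 9.** *Let $K\ge2$, and let $u$ be additive on a box, with $|u|\le4$.*

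*(a) $N(Ku)\le C\log K$.*

*(b) If $\alpha(x^1)$ and $\beta(x^2)$ take values in $[-1,1]$, then $N(K(u+\alpha\beta))\le C\sqrt K$.*

*Proof.* Let $\operatorname{clip}(s)=\max(-1,\min(s,1))$. For any real function $v$, the function $\operatorname{clip}(Kv)$ is a separator for $Kv$. The identity $\int_0^\infty\lambda^{-2}\sin(a\lambda)\sin(a'\lambda)\,d\lambda=\frac\pi2\min(a,a')$, valid for $a,a'\ge0$, gives

$$\operatorname{clip}(Kv)=\frac2\pi\int_0^\infty\frac{K\sin(\lambda/K)}{\lambda^2}\,\sin(\lambda v)\,d\lambda.$$

Therefore

$$N(Kv)\le\int_0^\infty\min\Big(\frac1\lambda,\frac K{\lambda^2}\Big)\,\|\sin(\lambda v)\|\,d\lambda.\tag{3}$$

Take $v=u$ in case (a) and $v=u+\alpha\beta$ in case (b). Writing $u$ as its value at a base point plus $S$ single-coordinate increments shows that $\|v\|\le C$. Thus $\|\sin(\lambda v)\|\le\sinh(\lambda\|v\|)\le C\lambda$ for $\lambda\le1$, and this range contributes a constant to (3).

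In case (a), $\|\sin(\lambda v)\|\le1$ for all $\lambda$, and the claim follows.

In case (b), write $2\alpha\beta=(\alpha+\beta)^2-\alpha^2-\beta^2$. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-2,2]$, and let $k(s)=\chi(s)e^{i\lambda s^2/2}$. Then $e^{i\lambda v}$ is an elementary function times $k(\alpha+\beta)$. Since $\alpha+\beta$ is additive, Fourier inversion gives, for $\lambda\ge1$,

$$\|e^{i\lambda v}\|\le\|\widehat k\|_{L^1}\le C\big(\lambda^{1/2}\|k\|_{L^2}+\lambda^{-1/2}\|k'\|_{L^2}\big)\le C\sqrt\lambda.$$

The middle step applies Cauchy–Schwarz and Plancherel separately to frequencies of absolute value below and above $\lambda$. Substituting into (3) yields $C\sqrt K$. □

**Proposition 10.** *Let $f$ have the form (1), with $\|\gamma\|_\infty\le b$ and $b\ge2$.*

*(a) If $\gamma$ is additive, then $N(f)\le C\log b$.*

*(b) Let $S=2$. If $\gamma$ has rank at most one, or does not take both signs, then $N(f)\le1$. If it has rank two, then $N(f)\le C\log b$. If it has rank three, then $N(f)\le C\sqrt b$.*

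*Proof.* In (a), $f$ is additive and $|f|\le b$, so Lemma 9(a) applies.

In (b), if $\gamma$ does not take both signs, a constant is a separator. Otherwise let $n$ be its rank. The singular value decomposition of $\gamma$ gives

$$f(x)=\sum_{k=1}^nu_k(x^1)v_k(x^2),\qquad|u_k|\le1,\quad|v_k|\le Lb.$$

When there is only one term, $\operatorname{sign}(u_k)\operatorname{sign}(v_k)$ is a separator.

Let $n\in\{2,3\}$. Partition the first alphabet according to an index $i$ maximizing $|u_i|$ and the sign of $u_i$. Within each part, partition the second alphabet according to an index $j$ maximizing $|v_j|$ over $j\ne i$, and the sign of $v_j$. This produces a bounded number of boxes. Those on which $u_i=0$ or $v_j=0$ have at most one nonzero term and are already covered.

On any other box,

$$\frac{f}{|u_i||v_j|}=\pm\frac{v_i}{|v_j|}\pm\frac{u_j}{|u_i|}+\sum_{k\ne i,j}\frac{u_k}{|u_i|}\,\frac{v_k}{|v_j|},\tag{4}$$

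with constant signs. Since $|u_i||v_j|\le Lb$, the right side multiplied by $Lb$ dominates $f$. This remains true after truncating the first term to $[-3,3]$, because the other terms total at most $2$ in absolute value.

The first two terms then form an additive function bounded by $4$. The final sum is empty if $n=2$, and is a single product $\alpha\beta$ with $|\alpha|,|\beta|\le1$ if $n=3$. Apply Lemma 9. □

### 3.4 Rounding for three binary sensors

For three binary sensors, $\gamma$ is a $2\times2\times2$ tensor. It is classical that a generic such tensor is a sum of two complex rank-one tensors, but the summands may be unbounded near degenerate tensors [5]. The margin leaves enough room for a perturbation that makes them polynomially bounded. The sign of $f$ can then be read from an additive function.

**Proposition 11.** *Let $S=3$ and $L=2$. If $f$ has the form (1), with $\|\gamma\|_\infty\le b$ and $b\ge2$, then $N(f)\le C\log b$.*

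*Proof.* **Step 1: perturbation.** For a real tensor $T$, let $T_1,T_2$ be its $2\times2$ slices along the third coordinate. Let $\delta(T)$ be the discriminant of the quadratic $\mu\mapsto\det(\mu T_1-T_2)$. The polynomial $\Psi(T)=\delta(T)\det T_1$ is homogeneous of degree six. It is nonzero, as the choice $T_1=I$, $T_2=\operatorname{diag}(0,1)$ shows.

Whatever $\gamma$ is, the degree-six part of $E\mapsto\Psi(\gamma+E)$ equals $\Psi(E)$. All norms on polynomials of degree at most six in eight variables are equivalent. Hence some $E$ with $\|E\|_\infty\le1/4$ satisfies $|\Psi(\gamma+E)|\ge c$.

Put $T=\gamma+E$, and let $f_1$ be the function (1) with $T$ in place of $\gamma$. Then $|f_1-f|\le1/4$. Since $|\det T_1|\le Cb^2$ and $|\delta(T)|\le Cb^4$, both quantities are at least $cb^{-4}$.

**Step 2: two product terms.** The eigenvalues $\mu_1,\mu_2$ of $J=T_1^{-1}T_2$ satisfy

$$|\mu_1-\mu_2|=|\delta(T)|^{1/2}/|\det T_1|\ge cb^{-4}.$$

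The spectral projections $\Pi_1=(J-\mu_2I)/(\mu_1-\mu_2)$ and $\Pi_2=I-\Pi_1$ have rank one. Their entries, and the eigenvalues, are bounded by $b^C$.

We have $T_1=\sum_jT_1\Pi_j$ and $T_2=\sum_j\mu_jT_1\Pi_j$. Writing $p_t=Q^t(\cdot|x^t)$, we obtain $f_1=F_1+F_2$, where

$$F_j=(p_1^{\mathsf T}T_1\Pi_j\,p_2)\,\big(p_3(1)+\mu_jp_3(2)\big).$$

Because $T_1\Pi_j$ has rank one, we can write $F_j=R\prod_{t=1}^3g_{jt}(x^t)$ with $|g_{jt}|\le1$ and $R=b^C$.

**Step 3: real eigenvalues.** In this case the $g_{jt}$ can be taken real. Set $\epsilon=1/(48R)$, and replace by $\epsilon$ every value of $g_{jt}$ of absolute value less than $\epsilon$. This changes $F_1+F_2$ by at most $12R\epsilon=1/4$. After the change, $2(F_1+F_2)$ dominates $f$.

Partition the domain into at most $64$ boxes on which all the $g_{jt}$ have constant sign. Where $F_1$ and $F_2$ have the same sign, a constant is a separator. On any other box, we may assume that $F_1>0>F_2$.

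The function $u=\log F_1-\log|F_2|$ is then additive, has the sign of $F_1+F_2$, and satisfies

$$|F_1+F_2|/R\le|u|\le3\log(1/\epsilon).$$

So $2Ru$ is an additive function bounded by $b^C$ that dominates $f$. Lemma 9(a) gives $N(f)\le C\log b$ on this box.

**Step 4: nonreal eigenvalues.** Now $F_2=\overline{F_1}$, so $f_1=2|F_1|\cos\theta$, where $\theta=\sum_t\arg g_{1t}$ is additive. Here arguments lie in $[0,2\pi)$, with $\arg0=0$. The function $4R\cos\theta$ dominates $f$.

Divide the range of each argument into twelve equal intervals. On each of the resulting $12^3$ boxes, $\theta$ lies in an interval of length $\pi/2$. Hence it stays within $3\pi/4$ of a fixed zero $\theta_0$ of the cosine.

On that box $\cos\theta=\pm\sin(\theta-\theta_0)$. Therefore the additive function $\pm4R(\theta-\theta_0)$, with the same choice of sign, dominates $f$. Lemma 9(a) completes the proof. □

## 4 Hard distributions

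### 4.1 Construction

Let $q\ge2$ be an integer, and let $s,s'\in[8q]$. We use four functions, whose variables are divided among sensors as follows.

| Function | Other variables | Division among sensors |
|---|---|---|
| $G_0=s-s'$ | none | $(s),\ (s')$ |
| $G_m=\langle a,a'\rangle/q+s-s'$, for $m=1,2$ | $a,a'\in[q]^m$ | $(a,s),\ (a',s')$ |
| $G_*=\ell(a-a')/q+s-s'$ | $a,a',\ell\in[q]$ | $(a,s),\ (\ell),\ (a',s')$ |

In $G_*$, two sensors see points of the plane and a third sees a direction. The task is to decide which point lies farther along that direction.

For $G_0$, let $w(u)=1/u$ with $w(0)=0$. For the other functions, fix a smooth odd $w$ that is supported on $1\le|u|\le4$, is nonnegative for $u>0$, and equals $1$ on $[2,3]$.

In each case, draw the variables with probability proportional to $|w(G)|$, and set $Y=\operatorname{sign}G$. Call the resulting distributions $P_0,P_1,P_2,P_*$. They all satisfy

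$$YG\ge1\quad\text{almost surely}.\tag{5}$$

Write $e(u)=e^{2\pi iu}$. The analysis uses the following consequence of the large sieve.

**Lemma 12.** *For $\lambda\ne0$, the $q\times q$ matrix $M_\lambda=(e(\lambda aa'/q))_{a,a'\in[q]}$ satisfies $\|M_\lambda\|_{\rm op}^2\le4q(|\lambda|+|\lambda|^{-1})$.*

*Proof.* See the Appendix. □

Each application of this lemma saves a factor $\sqrt q$, a saving familiar from the geometric discrepancy of halfplanes [2]. The function $G_*$ allows two applications with only five variables. The same double saving occurs for oscillatory integrals with phase $x_3(x_1+x_2)$; see [4].

**Proposition 13.** *We have*

$$D(P_0)\le\frac C{\log q},\qquad D(P_1)\le\frac C{\sqrt q},\qquad D(P_2)\le\frac Cq,\qquad D(P_*)\le\frac Cq.$$

*These bounds persist if the variables of a sensor are split among several sensors, or if sensors with constant observations are added.*

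*Proof.* The last assertion holds because these operations do not enlarge the set of elementary functions. For elementary $g$, we have $\mathbb E[Yg]=\Sigma/W$, where

$$\Sigma=\sum_xw(G(x))g(x),\qquad W=\sum_x|w(G(x))|.$$

For $P_0$, we have $W\ge q\log q$. Hilbert's inequality, $|\sum_{s\ne s'}u_sv_{s'}/(s-s')|\le\pi\|u\|_2\|v\|_2$, gives $|\Sigma|\le8\pi q$.

In the other cases, the quadratic part of $G$ lies in $[-q,2q]$. For every $s\in(3q,4q]$ and every choice of the variables in that part, some $s'\in[8q]$ therefore gives $G\in[2,3]$. Hence

$$W\ge q^{2m+1}\ \text{ for }P_m,\qquad W\ge q^4\ \text{ for }P_*.\tag{6}$$

Write $w(u)=\int\widehat w(\lambda)e(\lambda u)\,d\lambda$. Since $\widehat w$ is a Schwartz function vanishing at zero, Lemma 12 gives

$$|\widehat w(\lambda)|\,\|M_\lambda\|_{\rm op}^m\le\frac{Cq^{m/2}}{1+\lambda^2}\qquad(m=1,2).$$

Consequently, for every nonnegative function $\Phi$ of period one,

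$$\int_{\mathbb R}|\widehat w(\lambda)|\,\|M_\lambda\|_{\rm op}^m\,\Phi(\lambda)\,d\lambda\le Cq^{m/2}\int_0^1\Phi(\lambda)\,d\lambda.\tag{7}$$

For $P_m$, write $g=g_1(a,s)g_2(a',s')$. Define vectors of period one in $\lambda$ by

$$U_a(\lambda)=\sum_sg_1(a,s)e(\lambda s),\qquad V_{a'}(\lambda)=\sum_{s'}g_2(a',s')e(-\lambda s').$$

By Cauchy–Schwarz and Parseval,

$$\int_0^1\|U(\lambda)\|_2\|V(\lambda)\|_2\,d\lambda\le8q^{m+1}.\tag{8}$$

Since

$$\Sigma=\int\widehat w(\lambda)\,U(\lambda)^{\mathsf T}M_\lambda^{\otimes m}V(\lambda)\,d\lambda,$$

inequalities (7) and (8) give $|\Sigma|\le Cq^{m/2}q^{m+1}$. By (6), $D(P_m)\le Cq^{-m/2}$.

For $P_*$, write $g=g_1(a,s)\,g_0(\ell)\,g_2(a',s')$, and define $U,V\in\mathbb C^q$ in the same way. Then

$$\Sigma=\int\widehat w(\lambda)\sum_{\ell=1}^qg_0(\ell)\,\big(M_\lambda U(\lambda)\big)_\ell\,\big(M_{-\lambda}V(\lambda)\big)_\ell\,d\lambda.$$

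As $|g_0|\le1$, the inner sum is at most $\|M_\lambda\|_{\rm op}^2\|U(\lambda)\|_2\|V(\lambda)\|_2$ in absolute value. Applying (7) with $m=2$ and (8) with $m=1$ gives $|\Sigma|\le Cq^3$. By (6), $D(P_*)\le C/q$. □

### 4.2 Realization by marginalized kernels

It remains to find, for the appropriate distribution, a function $f\in\mathcal F_{Cq}$ with $Yf(X)\ge1$ almost surely. The function $\tau f$ then has relaxed risk at most $\rho$. Taking $q=\lfloor cB\rfloor$ puts $\tau f$ in $\mathcal F_B$, and Lemma 7 gives

$$\Delta(B)\le L^SD(P).\tag{9}$$

**Proof of Theorem 4:** The lower bounds of order $1/B$ are Lemma 2. The others follow from Lemma 8 and Propositions 10 and 11, applied to $f/\eta$ with $b=\kappa B/\eta$. Here we use that the Hilbert spaces of the linear and first-order count kernels consist of additive functions.

For the logarithmic upper bounds, every kernel in the theorem has $z^1-z^2\in\mathcal H$. Let sensors 1 and 2 send message $2$ with probabilities $s/(8q)$ and $s'/(8q)$ respectively, and message $1$ otherwise. Then $\gamma=8q(z^1-z^2)$ gives $f=G_0$, and (9) applies to $P_0$.

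For the polynomial upper bounds, assign variables to consecutive sensors as follows. Any remaining sensors have constant observations.

| Case | Function | Assignment |
|---|---|---|
| $L=3,\ S=2$ | $G_1$ | $(a,s),\ (a',s')$ |
| $L=2,\ S=4$ | $G_1$ | $(s),\ (a),\ (a'),\ (s')$ |
| $L\ge4,\ S\ge2$ | $G_2$ | $(a_1,a_2,s),\ (a_1',a_2',s')$ |
| $L=3,\ S\ge3$ | $G_*$ | $(a,s),\ (\ell),\ (a',s')$ |
| $L=2,\ S\ge5$ | $G_*$ | $(s),\ (a),\ (\ell),\ (a'),\ (s')$ |

The last three rows cover all cases with $S(L-1)\ge5$.

Each sensor holds at most $\min(3,L-1)$ variables, all lying in $[8q]$. For each of its variables $\xi$, it reserves one of the messages $1,\dots,L-1$ and sends that message with probability $\xi/(24q)$. It sends $L$ with the remaining probability. If $I_\xi$ is the indicator of the reserved message, then $24qI_\xi$ has conditional mean $\xi$.

Let $\gamma$ be the result of substituting $24qI_\xi$ for each variable $\xi$ in $G$. Every product in $G$ involves two distinct sensors, so conditional independence gives $f=G$. These sensors are adjacent, so $\gamma$ is $q$ times a fixed element of $\mathcal H$. The upper bounds follow from (5), (9) and Proposition 13. □

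**Proof of Corollary 6:** Use the distribution from the relevant one of the last three rows, for which $D(P)\le C/B$. Part (a) follows from (5). Part (c) is Lemma 7 with $L'$ in place of $L$.

For (b), note that $\phi(Y\gamma(Z))\ge1-Y\operatorname{clip}(\gamma(Z))$. The quantity $\mathbb E[Y\operatorname{clip}(\gamma(Z))]$ is the edge of a randomized detector, so it is at most $A(P)\le C/B$. □

For an arbitrary kernel, we cannot choose the fusion matrix freely. The following lemma lets us embed the examples in any matrix that has entries of both signs and sufficient rank.

**Lemma 14.** *Let $\gamma$ be an $L\times L$ matrix of rank $r\ge2$ with entries of both signs. There are vectors $p_0,\dots,p_{r-1}$ and $p'_0,\dots,p'_{r-1}$ in $\mathbb R^L$, with $p_0$ and $p'_0$ strictly positive, such that*

$$p_j^{\mathsf T}\gamma\,p'_k=\begin{cases}1&\text{if }\{j,k\}=\{0,1\}\text{ or }j=k\ge2,\\0&\text{otherwise.}\end{cases}$$

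*Proof.* See the Appendix. □

**Proof of Theorem 5:** The lower bounds follow from Lemmas 2 and 8 and Proposition 10(b). Since $\mathcal H\ne\{0\}$, a distribution with a constant label is admissible in Definition 1 for large $B$. Thus $\Delta(B)\le1$, which settles $r\le1$.

For $r\ge2$, let $m=\min(r,4)-2$ and use $P_m$. Fix $\gamma\in\mathcal H$ of rank $r$ with entries of both signs. With the vectors of Lemma 14, define

$$u=p_0+\epsilon^2\frac sq\,p_1+\epsilon\sum_{k=1}^m\frac{a_k}q\,p_{k+1},\qquad u'=p'_0-\epsilon^2\frac{s'}q\,p'_1+\epsilon\sum_{k=1}^m\frac{a'_k}q\,p'_{k+1}.$$

For a sufficiently small constant $\epsilon>0$, all entries of $u$ and $u'$ lie between two positive constants. Moreover, $u^{\mathsf T}\gamma u'=\epsilon^2G_m/q$.

Use $u/\|u\|_1$ and $u'/\|u'\|_1$ as the message distributions, and $Cq\gamma$ as the fusion function. By (5), the resulting $f$ satisfies $Yf(X)\ge1$ when $C$ is large enough. Now (9) and Proposition 13 give the upper bounds. □

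## 5 Conclusions

We have determined the worst-case edge implied by a relaxed risk at most $\rho<\phi(0)/2$ for all two-sensor kernels, for the linear and first-order count kernels, and, with one exception, for kernels containing adjacent interactions. In the last family, once the stochastic rules carry five real parameters per observation vector, no rounding method improves on the trivial guarantee by more than a constant factor.

We have not determined the rate for four binary sensors. Our constants also depend on $S$ and $L$, so the results do not describe networks that grow with $B$. Finally, the hard distributions have strongly dependent observations. It would be useful to identify dependence assumptions under which the gap stays bounded.

## Appendix

**Proof of Lemma 12:** The large sieve inequality [10] states that if $\theta_1,\dots,\theta_k$ are at mutual distance at least $\delta$ modulo one, then for every $v\in\mathbb C^q$,

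$$\sum_{j=1}^k\Big|\sum_{n=1}^qv_ne(n\theta_j)\Big|^2\le(q+\delta^{-1})\|v\|_2^2.$$

Group the rows $a$ of $M_\lambda$ according to the value of $\lfloor2|\lambda|a/q\rfloor$. There are at most $2|\lambda|+1$ groups. Within a group, distinct numbers $\lambda a/q$ differ by less than $1/2$ and by at least $|\lambda|/q$. The inequality therefore applies to each group with $\delta=|\lambda|/q$. Summing over the groups gives

$$\|M_\lambda\|_{\rm op}^2\le(2|\lambda|+1)(q+q/|\lambda|)\le4q(|\lambda|+|\lambda|^{-1}).\qquad\square$$

**Proof of Lemma 14:** Since $\ker\gamma$ has codimension at least two, the strictly positive vectors outside it form a connected set that is dense in the positive orthant. Suppose that $\gamma p'$ never had entries of both signs on this set. By connectedness, either $\gamma p'\ge0$ throughout or $\gamma p'\le0$ throughout. Letting $p'$ approach the coordinate vectors would then contradict the hypothesis on $\gamma$.

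We can therefore choose a strictly positive $p'_0$ such that $\gamma p'_0$ has entries of both signs. The hyperplane orthogonal to $\gamma p'_0$ meets the open positive orthant in a nonempty relatively open set. Since $\dim\ker\gamma^{\mathsf T}\le L-2$, this set contains a vector $p_0\notin\ker\gamma^{\mathsf T}$.

The form $p^{\mathsf T}\gamma p'$ makes $\mathbb R^L/\ker\gamma$ the dual of the $r$-dimensional space $\mathbb R^L/\ker\gamma^{\mathsf T}$. In this duality, $p'_0$ is a nonzero functional whose kernel contains the nonzero class of $p_0$. Extend that class to a basis $p_0,p_2,\dots,p_{r-1}$ of the kernel, and add $p_1$ with $p_1^{\mathsf T}\gamma p'_0=1$.

In the dual basis, the element dual to $p_1$ is $p'_0$. Let $p'_1$ be the element dual to $p_0$, and let $p'_k$ be the element dual to $p_k$ for $k\ge2$. Keeping $p_0,p'_0$ and choosing any representatives for the other classes proves the lemma. □

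## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen. Communication complexity and discrepancy of halfplanes. In *Proc. Symposium on Computational Geometry*, LIPIcs 293, article 5, 2024.

[2] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[3] H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. In *Proc. IEEE Conference on Computational Complexity*, 2007.

[4] M. Christ. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, 2020.

[5] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30:1084–1127, 2008.

[6] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51:263–281, 2003.

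[7] J. Guo, R. G. Raj, D. J. Love, and C. G. Brinton. Nonparametric decentralized detection and sparse sensor selection via multi-sensor online kernel scalar quantization. arXiv:2205.10681, 2022.

[8] H. Hatami, K. Hosseini, and S. Lovett. Sign-rank vs. discrepancy. *Theory of Computing*, 18(19):1–22, 2022.

[9] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18:227–245, 2009.

[10] H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika*, 20:119–134, 1973.

[11] X. Nguyen, M. J. Wainwright, and M. I. Jordan. Decentralized detection and classification using kernel methods. Technical Report 658, Department of Statistics, University of California, Berkeley, 2004.

[12] X. Nguyen, M. J. Wainwright, and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 37:876–904, 2009.

[13] A. A. Sherstov. Halfspace matrices. *Computational Complexity*, 17:149–178, 2008.

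[14] J. N. Tsitsiklis. Decentralized detection. In *Advances in Statistical Signal Processing*, pages 297–344. JAI Press, 1993.

[15] N. Th. Varopoulos. Tensor algebras and harmonic analysis. *Acta Mathematica*, 119:51–112, 1967.

[16] W. Wang, Y. Liang, E. P. Xing, and L. Shen. Nonparametric decentralized detection and sparse sensor selection via weighted kernel. *IEEE Transactions on Signal Processing*, 64:306–321, 2016.
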